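# The outer spectrum of large autoregressions fitted by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex eigenvalues of the whitened time-lagged correlation matrix, that is, the roots of a vector autoregression of fixed order $p$ fitted by least squares. The dimension $N$ and the sample size $T$ grow with $N/T\to r$ and $0<pr<1$. The true coefficient matrices may be non-normal and of full rank. We assume that they are uniformly stable and that, up to bounded rank, they converge strongly to a limit with the rapid decay property. The innovations are i.i.d. and sub-Gaussian, with a bounded density. We prove that one equation for a function on the unit circle determines the outer boundary of the fitted spectrum, its outliers and its spectral radius. When the moments of the true roots vanish in the limit, we solve this equation in closed form, and true roots beyond the boundary are estimated consistently. For $p=1$ and complex data we show that this moment condition is also necessary for consistency.

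## 1 Introduction

Since Wiener, Masani and Granger [1], causal structure in $N$ time series has been sought by regressing their present on their past. The underlying model is the stationary autoregression
$$x_t=B_1x_{t-1}+\dots+B_px_{t-p}+\xi_t. \tag{1}$$
Its state $\mathbf x_t=(x_t,\dots,x_{t-p+1})$ evolves by the block companion matrix $\mathbf B$ of $B_1,\dots,B_p$. The eigenvalues of $\mathbf B$, the *true roots*, give the frequencies and lifetimes of the modes. The least squares estimator
$$\hat{\mathbf B}=\Big(\sum_{t=1}^T\mathbf x_{t+1}\mathbf x_t^*\Big)\Big(\sum_{t=1}^T\mathbf x_t\mathbf x_t^*\Big)^{-1} \tag{2}$$
is the lagged correlation matrix with the equal-time correlations divided out. Its eigenvalues are the *fitted roots*, and its spectral radius is the usual empirical measure of closeness to instability. We ask what these quantities say about $\mathbf B$ when $N$ is comparable to $T$.

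Several lines of work bear on this question.

(i) *White noise benchmarks.* Jarosz [2] and Nowak and Tarnowski [3] found the spectrum of the unwhitened lagged matrix by diagrammatic methods. The latter authors gave an equation for its radius, stressed the importance of that radius for data analysis, and named spatio-temporal correlations as the next problem. Limit laws for white noise were proved in [4, 5].

(ii) *Dependent data.* Bose and Hachem [6] obtained a deterministic equivalent for the eigenvalue distribution of the unwhitened matrix of a complex Gaussian process. Such a result does not locate the extreme eigenvalues.

(iii) *Whitening.* Singular values of whitened cross-correlation matrices are studied in [7, 8]. These are Hermitian problems.

(iv) *Fixed dimension.* Least squares has a bias of order $1/T$ [9]. Onatski and Uhlig [10] proved that the roots cluster on the unit circle when the order grows at a suitable rate.

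(v) *Edges of non-Hermitian spectra.* The matrix Dyson equation gives regions free of eigenvalues [11]. For polynomials in GUE matrices, convergence of the spectrum itself was recently proved in [12]. The matrix (2) is not of that form: it involves an inverse, the time shift and the true coefficients.

We determine the outer spectrum of (2) for dynamics of full rank, under assumptions (A1)–(A4) of Section 2. To our knowledge its spectral radius was not known in this setting. Theorem 2, in Section 3, is the general result. Section 4 solves its equation when $N^{-1}\operatorname{Tr}\mathbf B^k\to0$ for all $k\ge1$. For isotropic dynamics, such as a Ginibre network, the limiting radius $\rho$ is then governed by
$$\sum_{k\ge0}\frac{h_k}{1-h_k}\,\rho^{-2k}=\frac{\rho^2}{1-\rho^2}. \tag{3}$$
Here $h_k$ is the limit of $1/T$ times the sum of the squared population canonical correlations between $\mathbf x_t$ and $\mathbf x_{t+k}$.

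The main difficulty is to show that the fitted roots reach the predicted boundary, because a small singular value of a non-normal matrix does not force a nearby eigenvalue. We prove that a gap in the roots would allow the solution of the equation to be continued across the boundary.

The proofs use the comparison theorems of [13, 14] and a Fock space factorization of the kind used by Lehner [15]. Eigenvalues are counted along a deformation that fixes the solution of the Dyson equation, as in [16]. Bounding a polynomial below by its derivatives is an idea of Kane [17]. Technical estimates are placed in the appendices.

*Notation.* Integrals are taken over $|\omega|=1$ with normalized arc length. We write $\operatorname{spr}$ for the spectral radius and $\|\cdot\|_1$ for the trace norm. Positive constants $c,C$ do not depend on $N$. "W.h.p." means with probability tending to one.

## 2 Autoregressions and their free limits

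### 2.1 Assumptions

**(A1)** The order $p$ is fixed, $N/T\to r$, and $\nu:=pr\in(0,1)$. The entries of the $\xi_t$ are i.i.d. with a fixed centered law of variance one. Either they and the $B_k$ are real, or they are complex with i.i.d. real and imaginary parts. Their real coordinates are sub-Gaussian and have a bounded density.

**(A2)** $\|\mathbf B^k\|\le C\theta^k$ for some $\theta<1$ and all $k,N$.

**(A3)** $B_k=B_k'+F_k$, where the $F_k$ have bounded rank and $(B_k')$ converges strongly to a tuple $(b_k)$ in a $C^*$-algebra $\mathcal A$ with a faithful tracial state $\tau$. That is, normalized traces and norms of all $*$-polynomials converge.

**(A4)** (Rapid decay.) The $b_k$ are $*$-polynomials in finitely many generators of $\mathcal A$. Every $*$-polynomial $P$ in these generators satisfies $\|P\|\le C(1+\deg P)^C\tau(P^*P)^{1/2}$.

A linear change of the coordinates of $x_t$ preserves both sets of roots, so the identity covariance in (A1) is a normalization.

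Assumptions (A3) and (A4) hold for translation-invariant finite-range couplings on growing tori, and for many copies of a fixed network. They also hold almost surely for polynomials in independent Ginibre matrices, or in independent Haar unitaries [18, 19]. Random coefficients are taken independent of the innovations, and we condition on them.

### 2.2 Spectral densities

Put $\Phi(\omega)=1-\sum_kB_k\omega^{-k}$ and
$$S_N(\omega)=\big(\omega^{j-i}\,\Phi(\omega)^{-1}(\Phi(\omega)^{-1})^*\big)_{i,j=0}^{p-1}.$$
Then $\mathbb E\,\mathbf x_s\mathbf x_t^*=\int\omega^{s-t}S_N$. With $\langle G\rangle=T^{-1}\operatorname{Tr}G$, define the positive maps
$$\mathcal C_N(f)=\int fS_N,\qquad \mathcal P_N(G)(\omega)=\langle S_N(\omega)G\rangle .$$
The state covariance is $\Gamma_N=\mathcal C_N(1)$.

The limiting objects $\mathbf b,S,\mathcal C,\mathcal P,\Gamma$ are built in the same way from the $b_k$ in $M_p(\mathcal A)$, with $\langle\cdot\rangle=r\operatorname{Tr}_p\otimes\tau$. They exist because $\|\mathbf b^k\|\le\liminf\|\mathbf B^k\|$. Note that $\langle1\rangle=\nu$. We write $\|G\|_2^2=\langle G^*G\rangle$.

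The following facts hold uniformly in $N$ and in the limit.

**(S1)** The $k$th coefficient of $\Phi^{-1}$ is a polynomial of degree at most $k$ in the $B_j$, of norm at most $C\theta^k$. Hence $S$ is bounded in $C^3$ and is a geometrically convergent series of $*$-polynomials. Traces of products of the matrices $S_N(\omega)$, $\mathcal C_N(f)$ and uniformly bounded inverses $\mathcal C_N(f)^{-1}$ therefore converge.

**(S2)** $cS_0\le S\le CS_0$, where $S_0=(\omega^{j-i})\otimes1$. A normalized polynomial of degree less than $p$ can be small only on a small set. So if $f\ge0$, and $f\ge\varepsilon$ on a set of measure $\varepsilon$, then $\mathcal C(f)\ge c(\varepsilon)$.

**(S3)** If $f$ has no negative Fourier coefficients, then $\mathcal C_N(f)=f(\mathbf B)\Gamma_N$.

### 2.3 Linearization toolbox

We work with the reciprocal spectral variable $w$, and write $a(\omega)=1-w\omega$. Let $Y$ and $Y_w$ have the columns $\mathbf x_t/\sqrt T$ and $(\mathbf x_t-w\mathbf x_{t+1})/\sqrt T$, for $1\le t\le T$. Set
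$$M=Y_wY^*=(1-w\hat{\mathbf B})YY^*,$$
$$\mathcal X=\begin{pmatrix}0&Y_w\\Y^*&0\end{pmatrix},\qquad L_0=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad L=L_0+\mathcal X .$$
Then $\det L=\pm\det M$, and $M^{-1}$ is the upper left block of $L^{-1}$.

Let $\mathsf T(f)=(\int f\omega^{t-s})_{s,t\le T}$ be the Toeplitz matrix of $f$. For a $T\times T$ matrix $V$ put $\sigma_V=T^{-1}\sum V_{st}\omega^{s-t}$. Direct computation gives
$$\mathbb E\,Y^*GY=\mathsf T(\mathcal P_N(G)),\qquad \mathbb E\,YVY^*=\mathcal C_N(\sigma_V). \tag{4}$$
Replacing $Y$ by $Y_w$ multiplies the symbol on the right by $a$. Replacing $Y^*$ by $Y_w^*$ multiplies it by $\bar a$.

Let $V=\prod\mathsf T(f_j)^{\pm1}$ have at most three factors. Suppose that $\Lambda\ge2$ bounds each $\|f_j\|_{C^2}$ and, for the inverted factors, $\|1/f_j\|_\infty$ and $\|\mathsf T(f_j)^{-1}\|$. Then
$$\Big\|\sigma_V-\prod f_j^{\pm1}\Big\|_{L^1}\le\Lambda^C/T. \tag{5}$$
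Indeed, expanding in monomials gives $\|\mathsf T(f)\mathsf T(g)-\mathsf T(fg)\|_1\le C\|f\|_{C^2}\|g\|_{C^2}$. Moreover $\|\sigma_V\|_{L^1}\le\|V\|_1/T$, and $\sigma_{\mathsf T(f)}$ is a Fejér mean of $f$.

We also use the finite section theorem [20]. If $q$ is continuous and zero-free, with winding number zero, then $\|\mathsf T(q)^{-1}\|\le C$ for large $T$. The bound is uniform over compact families of such $q$.

Write $\mathcal X=\sum_i\zeta_iA_i$, where the $\zeta_i$ are the standardized real coordinates of the innovations. Let $\mathcal X_{\rm free}=\sum_iA_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i$ are the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$.

**Comparison theorem.** *For bounded $w$, $t\in[0,1]$ and any deterministic $D$, the smallest singular values of $D+t\mathcal X$ and $D+t\mathcal X_{\rm free}$ differ by at most $N^{-1/20}$ w.h.p. The same holds for their norms. The probability estimate is uniform in $w,t,D$.*

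This is [13, Theorem 2.2] combined with [14, Theorem 2.7], applied to the Hermitian dilation. In their notation $\sigma\le C$ by (4). Also $v,\sigma_*,\|A_i\|\le CN^{-1/2}$, because by (A2) the map $\zeta\mapsto\mathcal X$ has norm at most $CN^{-1/2}$ from $\ell^2$ to the Hilbert–Schmidt class. Innovations before time $-N$ make an exponentially small contribution and can be dropped.

In particular, $\|Y\|,\|Y_w\|\le C$ w.h.p. On this event $\|L^{-1}\|\le C(1+\|M^{-1}\|)$.

## 3 The outer spectrum for general dynamics

### 3.1 The equation and the main theorem

For $w\in\mathbb C$ consider the following equation for a continuous function $\psi$ on the unit circle:
$$\psi=\mathcal P(G),\qquad G=\mathcal C(R)^{-1},\qquad R=\frac aq,\qquad q=1+a\psi. \tag{6}$$
We require that $q$ be zero-free with winding number zero, and that $\mathcal C(R)$ be invertible. A solution is *stable* if the positive operator
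$$Kf=\mathcal P\big(G\,\mathcal C(|R|^2f)\,G^*\big) \tag{7}$$
on continuous functions has $\operatorname{spr}K<1$. The kernel of $K$ is $m(\omega,\omega')|R(\omega')|^2$, where
$$m(\omega,\omega')=\|S(\omega)^{1/2}GS(\omega')^{1/2}\|_2^2 .$$
The operator $K'$ with kernel $m(\omega',\omega)|R(\omega')|^2$ has the same spectral radius.

**Proposition 1.** *For each $w$ there is at most one stable solution $\psi_w$. The set of $w$ for which it exists is open and contains the closed unit disc. On this set $\psi_w$ is analytic in $w$.*

The proof is in Appendix A. Let $\Omega$ be the connected component of this set that contains $0$, and put
$$\rho=1/\operatorname{dist}(0,\mathbb C\setminus\Omega)<1 .$$
Let $\hat{\mathcal Z}_N$ be the multiset of reciprocals of the nonzero fitted roots. Let $\mathcal Z_N$ be the deterministic multiset of zeros of $w\mapsto\det\mathcal C_N(R_w)$ in $\Omega$.

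**Theorem 2.** *Assume (A1)–(A4).*

*(a) (Outliers.) For every continuous $f$ with compact support in $\Omega$,*
$$\sum_{w\in\hat{\mathcal Z}_N}f(w)-\sum_{w\in\mathcal Z_N}f(w)\to0\quad\text{in probability.}$$
*A compact subset of $\Omega$ contains boundedly many points of $\mathcal Z_N$. If all $F_k=0$, it contains none for large $N$.*

*(b) (The boundary is reached.) For every $w_*\in\partial\Omega$, $\operatorname{dist}(w_*,\hat{\mathcal Z}_N)\to0$ in probability.*

*(c) (Spectral radius.) With the convention $\sup\emptyset=0$,*
$$\operatorname{spr}\hat{\mathbf B}-\max\Big(\rho,\ \sup_{w\in\mathcal Z_N}|w|^{-1}\Big)\to0\quad\text{in probability.}$$
*In particular, $\operatorname{spr}\hat{\mathbf B}\to\rho$ if all $F_k=0$.*

Part (c) follows from (a) on the disc $|w|<1/\rho$ and from (b) at a point of $\partial\Omega$ nearest to the origin. In proving (a) and (b) we may pass freely to subsequences.

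### 3.2 Counting the roots outside the boundary

**The exceptional set.** Build $S_N'$ and $\mathcal C_N'$ from the $B_k'$. By strong convergence these coefficients satisfy (A2) for large $N$, and $\mathcal C_N'(R_w)^{-1}$ is bounded on compact subsets of $\Omega$. Also $\|S_N-S_N'\|_1\le C$. Hence the analytic functions
$$d_N(w)=\det\mathcal C_N(R_w)/\det\mathcal C_N'(R_w)$$
are locally bounded. The inequality $|\det(1+E)|\,\|(1+E)^{-1}\|\le e^{\|E\|_1}$ gives $\|\mathcal C_N(R_w)^{-1}\|\le C/|d_N(w)|$.

At $w=0$ the function $R$ is positive (Appendix A), so both matrices have bounded inverses. Exchanging their roles gives $|d_N(0)|\ge c$. Along a subsequence, therefore, $d_N\to d\not\equiv0$ on $\Omega$. This proves the assertions about $\mathcal Z_N$.

**Factorization.** Let $w$ range over a compact subset of $\Omega\setminus\{d=0\}$, and put
$$\mathcal G=\mathcal C_N(R)^{-1}\oplus\big(-\mathsf T(q)^{-1}\big).$$
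This matrix and its inverse are bounded. By (4), (5) and (6), in operator norm,
$$\mathbb E\,\mathcal X\mathcal G\mathcal X=(-\mathcal C_N(R))\oplus\mathsf T(a\psi)+o(1)=L_0-\mathcal G^{-1}+o(1).$$
For $t\in[0,1]$ define
$$L^{(t)}=(1-t^2)\mathcal G^{-1}+t^2L_0+t\mathcal X .$$
Let $\mathcal U=\sum A_i\mathcal G\otimes\ell_i^*$ and $\mathcal V=\sum\mathcal GA_i\otimes\ell_i$. Multiplying out gives
$$L^{(t)}_{\rm free}=(1+t\,\mathcal U)\,\mathcal G^{-1}\,(1+t\,\mathcal V)+o(1). \tag{8}$$

We claim that the outer factors have bounded inverses. We have $\|\mathcal U^j\|^2=\|\mathcal S^j(1)\|$, where $\mathcal S(V)=\mathbb E\,\mathcal X\mathcal GV\mathcal G^*\mathcal X^*$. The map $\mathcal S$ is bounded and positive, and it exchanges the two diagonal blocks. For smooth $f$, (4) and (5) give
$$\mathcal S^2\big(0\oplus\mathsf T(f)\big)=0\oplus\mathsf T(Kf)+o(1).$$
Since $\mathcal S(1\oplus0)\le C(0\oplus1)$, we obtain $\|\mathcal U^{2j+1}\|^2\le C\|K^j\|+o(1)$ for each fixed $j$. By stability this is less than $1/2$ for some $j$, so the Neumann series for $(1+t\,\mathcal U)^{-1}$ is uniformly bounded.

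The same argument applies to $\mathcal V$, with $K$ replaced by the operator with kernel $|a(\omega)|^2m(\omega',\omega)|q(\omega')|^{-2}$. That operator has the same spectral radius as $K'$.

Thus $L^{(t)}_{\rm free}$ has a uniformly bounded inverse. The comparison theorem on a finite net of pairs $(t,w)$ now gives, w.h.p.,
$$\sup_{t,w}\|L^{(t)}(w)^{-1}\|\le C. \tag{9}$$
Taking $t=1$ and $w=0$ shows that $YY^*\ge c$, so (2) is well defined. If $\mathsf E$ denotes the vacuum expectation, inverting (8) also gives
$$\mathsf E\,L_{\rm free}^{-1}=\mathcal G+o(1). \tag{10}$$

**Deformation.** Take a closed disc in $\Omega$ whose boundary avoids the zeros of $d$. The function $\det L^{(t)}(w)$ is analytic on it. By (9), w.h.p. it has no zero on the boundary for any $t$, so its number of zeros inside does not depend on $t$.

At $t=1$ these zeros are the points of $\hat{\mathcal Z}_N$. At $t=0$ they are the points of $\mathcal Z_N$, because $\mathsf T(q)$ is invertible. Covering the support of $f$ by small discs around the zeros of $d$ and by discs free of such zeros proves (a). $\square$

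### 3.3 The roots reach the boundary

Suppose that (b) fails. Then, along a subsequence, some disc $D$ centered at $w_*$ contains no point of $\hat{\mathcal Z}_N$ with probability at least $\delta>0$. We may take $D$ at positive distance from the closed unit disc.

Choose a point of $\Omega$ close to $w_*$, and let $D_0$ be the largest open disc in $\Omega$ centered there. Write $sD_0$ for its concentric dilate by the factor $s$. If the point is close enough, then $5D_0\subset D$. By part (a), $d$ has no zero in $D_0$. We will construct a stable solution on a disc strictly larger than $D_0$, which contradicts the choice of $D_0$.

**Step 1: the free model is invertible on a larger disc.** Appendix B shows that the absence of roots in $D$ implies
$$\sup_{2D_0}\|M^{-1}\|\le N^{C}\quad\text{with probability at least }\delta/3. \tag{11}$$
On $(1-\varepsilon)D_0$ the same norm is bounded w.h.p., by (9). Fix a small $\gamma\in(0,1/20)$. By the three circles theorem, there is an $\varepsilon>0$ such that $\|L^{-1}\|\le N^\gamma$ on $D_1=(1+\varepsilon)D_0$ with probability at least $\delta/4$. The comparison theorem then gives the deterministic bound
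$$\|L_{\rm free}(w)^{-1}\|\le2N^\gamma,\qquad w\in D_1 .$$

**Step 2: bounds independent of $N$.** By the symmetry $\ell_i\mapsto-\ell_i$, the two matrices
$$\mathsf E\,L_{\rm free}^{-1}=\mathcal G_*=G_1\oplus G_2,\qquad \mathsf E\,L_{\rm free}^{-1}(L_{\rm free}^{-1})^*=V=V_1\oplus V_2$$
are block diagonal.

For a Hermitian free pencil $\mathcal H=H_0+\sum H_i\otimes(\ell_i+\ell_i^*)$, the function $g(z)=\mathsf E(\mathcal H-z)^{-1}$ satisfies the Dyson equation $g^{-1}=H_0-z-\sum H_igH_i$ [15, 18]. Apply this equation and its derivative at $z=0$ to the Hermitian dilation of $L_{\rm free}$. We get
$$\mathcal G_*^{-1}=L_0-\mathbb E\,\mathcal X\mathcal G_*\mathcal X,\qquad V=\mathcal G_*(1+\mathbb E\,\mathcal XV\mathcal X^*)\mathcal G_*^* . \tag{12}$$

Put $\psi_N=\mathcal P_N(G_1)$, $q_N=1+a\psi_N$ and $R_N=a/q_N$. The first equation in (12) gives $G_2=-\mathsf T(q_N)^{-1}$. Testing $\mathsf T(q_N)$ on the vectors $(\omega^{-t})_t$ shows that
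$$|q_N|\ge\tfrac12N^{-\gamma}-CN^{\gamma-1/2}.$$
So (5) applies with $\Lambda=N^{C\gamma}$, and
$$G_1^{-1}=\mathcal C_N(R_N)+O(N^{C\gamma-1}). \tag{13}$$
We choose $\gamma$ so small that all errors of this form below are $o(1)$. Since $R_N\psi_N=1-1/q_N$, it follows that
$$\int1/q_N=1-\langle\mathcal C_N(R_N)G_1\rangle=1-\nu+o(1).$$

Define $K_N$ by (7), using $S_N$, $G_1$ and $R_N$. Put $f=1+\mathcal P_N(V_1)\ge1$. The second equation in (12) gives $V_2=G_2\mathsf T(f)G_2^*$, and then
$$V_1=G_1\big(1+\mathcal C_N(|R_N|^2f)+o(1)\big)G_1^* .$$
Hence $f\ge1+K_Nf$, and $\operatorname{spr}K_N\le1$. Lemma 6 in Appendix A now gives, throughout $D_1$,
$$\|G_1\|_2\le C,\qquad \|\psi_N\|_{C^3}\le C,\qquad |q_N|\ge c .$$

**Step 3: a square integrable solution.** All these objects are analytic in $w$. By Montel's theorem and a diagonal argument, we may assume that $\psi_N\to\psi_w$ and
$$\langle P(B)G_1(w)\rangle\to\langle P(b)G_w\rangle$$
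for every matrix $*$-polynomial $P$ in the coefficients. Here $G_w$ is a bounded analytic function on $D_1$, with values in the $L^2$ closure of the elements $P(b)$.

By (13) and (S1), we have $\mathcal C(R_w)G_w=1$ and $\psi_w=\mathcal P(G_w)$. By (10), this is the stable solution on $D_0$. The function $q_w$ is zero-free for all $w\in D_1$, so its winding number is zero by continuity.

**Step 4: the solution is bounded.** This step is an argument of Bernstein–Walsh type. Let $\Pi_j$ be the orthogonal projection in $L^2$ onto the matrix $*$-polynomials of degree at most $j$ in the generators from (A4).

Choose a polynomial $P$ with $\|1-P\,\mathcal C(R_w)\|\le1/4$ for $w$ near the center of $D_0$. Expand by (S1) and group the initial terms together. This gives
$$1-P\,\mathcal C(R_w)=\sum_je_j,\qquad \deg e_j\le j,\qquad \sum_j\|e_j\|s^j\le\tfrac12$$
for some $s>1$. The Neumann series $G_w=\sum_k(1-P\,\mathcal C(R_w))^kP$ then yields
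$$\|(1-\Pi_j)G_w\|_2\le Ce^{-cj}$$
near the center.

The left side is bounded on $D_1$, and its logarithm is subharmonic. By the three circles theorem, an estimate of the same form holds on every compact subset of $D_1$. By (A4), the series $\sum_j(\Pi_{j+1}-\Pi_j)G_w$ converges in operator norm. Thus $G_w\in M_p(\mathcal A)$. In an algebra with a faithful trace a right inverse is an inverse, so $\psi_w$ solves (6) on $D_1$.

**Step 5: the solution is stable.** Fix $w\in D_1$. The kernels of the $K_N$ are bounded and equicontinuous. Any uniform limit of them dominates the kernel of $K_w$, by weak lower semicontinuity of $\|\cdot\|_2$. The spectral radius is continuous on compact operators and monotone on positive kernels. Therefore $\operatorname{spr}K_w\le1$.

Each value of the kernel of $K_w$ is the squared Hilbert norm of an analytic function of $w$, so it is log-subharmonic. Products, integrals and continuous suprema preserve this property. Hence
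$$\log\operatorname{spr}K_w=\lim_j2^{-j}\log\|K_w^{2^j}1\|_\infty$$
is a decreasing limit of subharmonic functions. It is nonpositive on $D_1$ and negative on $D_0$. By the maximum principle it is negative on all of $D_1$.

Thus $D_1\subset\Omega$, which is the desired contradiction. This proves (b). $\square$

## 4 Analysis of the spectrum

### 4.1 Balanced dynamics

Call the dynamics *balanced* if $\langle\mathbf b^k\rangle=0$ for all $k\ge1$. Equivalently, the average of $\lambda^k$ over the true roots $\lambda$ tends to zero. This holds whenever the true roots have a rotation-invariant limit law.

Put $\alpha=\Gamma^{-1/2}\mathbf b\,\Gamma^{1/2}$, so that $\alpha^k$ is the whitened population correlation at lag $k$. Define the Gram matrix
$$H_{jk}=\langle\alpha^{*j}\alpha^k\rangle,\qquad j,k\ge0 .$$
Let $U$ be the component containing $0$ of the set where $1-w\alpha$ is invertible. For $w\in U$ put $Z=(1-w\alpha)^{-1}$, $y_j=\langle\alpha^{*j}Z\rangle$ and
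$$\kappa(w)=1+(1-|w|^2)\Big(\langle Z^*Z\rangle+y^*(1-H)^{-1}y\Big). \tag{14}$$

**Theorem 3.** *Assume (A1)–(A4), and let the dynamics be balanced. Then $0\le H\le\nu$, and $\Omega$ is the component of $\{w\in U:\kappa(w)>0\}$ that contains $0$. Moreover, $\mathcal Z_N$ consists exactly of the reciprocals of true roots that lie in $\Omega$, with their multiplicities. In particular,*
$$\operatorname{spr}\hat{\mathbf B}-\max(\rho,\operatorname{spr}\mathbf B)\to0\quad\text{in probability.}$$

*Proof.* Conjugating $S$ by $\Gamma^{-1/2}$ changes neither $\psi$ nor $K$. We may therefore take
$$S(\omega)=\sum_{k\ge0}\omega^{-k}\alpha^k+\sum_{k\ge1}\omega^k\alpha^{*k}.$$
Then $\mathcal C$ is unital, and balance means that $\mathcal P(1)=\nu$. For a polynomial $f$, the Kadison–Schwarz inequality gives
$$\langle f(\alpha)^*f(\alpha)\rangle\le\langle\mathcal C(|f|^2)\rangle=\nu\int|f|^2 .$$
This proves $H\le\nu$.

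For $w\in U$ define
$$\psi(\omega)=\sum_{j\ge0}\big((1-H)^{-1}y\big)_j\,\omega^j,\qquad G=Z+\psi(\alpha)=q(\alpha)Z .$$
The coefficients of $\psi$ decay exponentially, because $y$ and $H$ do. By construction, $\langle\alpha^{*j}G\rangle$ is the $j$th coefficient of $\psi$. Also $\langle\alpha^jG\rangle=0$ for $j\ge1$, by balance and analytic continuation from small $w$. Hence $\psi=\mathcal P(G)$. If $q$ has no zero in the closed unit disc, then (S3) gives $\mathcal C(R)=R(\alpha)=G^{-1}$, so $\psi$ solves (6).

Stability is decided by the identity
$$|q(\omega)|^2-|a(\omega)|^2\,\mathcal P(GG^*)(\omega)=\kappa(w),\qquad|\omega|=1. \tag{15}$$
Both sides are real analytic in $w\in U$, so it suffices to prove it for $|w|<1$.

Identify a power series with its vector of coefficients. Let $e=(w^j)_j$, which represents $1/a$, and let $\varphi=q/a$. Then $y=He$, and
$$\varphi=(1-H)^{-1}e,\qquad G=\varphi(\alpha),\qquad \kappa=(1-|w|^2)\,e^*\varphi .$$
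For $j\ge0$ we obtain
$$\int\omega^j\big(|\varphi|^2-\mathcal P(GG^*)\big)=\varphi^*(1-H)(\omega^j\varphi)=e^*(\omega^j\varphi)=\frac{\kappa\,\bar w^j}{1-|w|^2}=\kappa\int\frac{\omega^j}{|a|^2}.$$
The functions being compared are real, so these moments determine them. This proves (15).

Suppose that $q$ has no zero in the closed unit disc, and put $f=\mathcal P(GG^*)>0$. By (15), $|R|^2f=1-\kappa|q|^{-2}$. Therefore
$$Kf=f-\kappa\,\mathcal P\big(G\,\mathcal C(|q|^{-2})\,G^*\big).$$
The last function is strictly positive. So the solution is stable if and only if $\kappa>0$.

Let $\Omega'$ be the component of $\{\kappa>0\}$ that contains $0$. On $\Omega'$, (15) shows that $q$ has no zero on the circle. At $w=0$ we have $q=1/(1-\nu)$, so by continuity $q$ has no zero in the disc either. Hence $\Omega'\subset\Omega$.

Conversely, the negative Fourier coefficients of the stable solution vanish near $w=0$, and hence on $\Omega$. By the winding condition, $q_w$ has no zero in the closed disc. Invertibility of $\mathcal C(R_w)=q_w(\alpha)^{-1}(1-w\alpha)$ then gives $\Omega\subset U$. By analytic continuation the stable solution is the explicit one, so $\kappa>0$ on $\Omega$. Thus $\Omega=\Omega'$.

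Finally, (S3) gives
$$\det\mathcal C_N(R_w)=\det(1-w\mathbf B)\,\frac{\det\Gamma_N}{\det q_w(\mathbf B)},$$
and the fraction is finite and nonzero. This identifies $\mathcal Z_N$. $\square$

The theorem requires no rotational symmetry. For example, if $\mathbf b$ is nilpotent, as for an acyclic causal network of bounded depth, then $\kappa$ is a polynomial in $w$ and $\bar w$. The outer boundary then lies on an explicit algebraic curve.

### 4.2 Isotropic dynamics

Call the dynamics *isotropic* if $H$ is diagonal, and write $h_k=H_{kk}$. Isotropy implies balance, since $H_{0k}=\langle\mathbf b^k\rangle$. Let $\beta=\operatorname{spr}\mathbf b$.

**Corollary 4.** *Assume (A1)–(A4) and isotropy. Then $\rho$ is the unique solution of (3) in $(\beta,1)$ if there is one, and $\rho=\beta$ otherwise. A solution exists whenever $\beta=0$ or $\sum_kh_k\beta^{-2k}=\infty$.*

*Proof.* For $|w|<1/\beta$, formula (14) becomes
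$$\kappa(w)=1+(1-|w|^2)\sum_{k\ge0}\frac{h_k}{1-h_k}|w|^{2k}.$$
So (3) is the equation $\kappa(1/\rho)=0$. On $(\beta,1)$ the left side of (3) is positive and nonincreasing, while the right side increases to infinity. The claims follow from Theorem 3. $\square$

*Random networks.* Let $p=1$, and let $B_1$ be $\beta\in(0,1)$ times a normalized Ginibre matrix. Invariance of the limit under multiplication by a phase gives isotropy. Since $\tau(b_1^{*k}b_1^k)=\beta^{2k}$ and $\Gamma$ is invertible, $h_k\ge c\beta^{2k}$. The fitted spectral radius therefore converges to a number strictly between the true radius $\beta$ and $1$, for every $r\in(0,1)$.

*A directed ring.* Let $p=1$, and let $B_1$ be $\beta$ times the cyclic shift. Then $h_k=r\beta^{2k}$. In terms of $\chi=(1-\rho^2)/(1-\beta^2)$, equation (3) reads
$$\sum_{j\ge1}\frac{r^j\chi}{1+\beta^2+\dots+\beta^{2j-2}-\chi}=1 .$$
As $\beta\to1$ this becomes $\sum_jr^j\chi/(j-\chi)=1$. For $r=1/2$ the solution is $\chi\approx0.625$. Near criticality the longest relaxation time is then overestimated by about 60 percent.

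*White noise.* Here $h_k=r\max(p-k,0)$, and (3) reduces to
$$\sum_{j=1}^p\frac{\rho^{2j-2}}{1-jr}=\frac1{1-\rho^2}.$$
For $p=1$ this gives $\rho=\sqrt r$, the radius for a truncated Haar unitary [21]. The agreement is natural, since (2) is then essentially a compression of the time shift.

### 4.3 Unbalanced dynamics

Without balance, the bulk of the system displaces even the root of a series that is independent of it.

**Proposition 5.** *Assume (A1)–(A4) with $p=1$, complex data and $F_1=0$, and suppose that the dynamics is not balanced. Append one independent coordinate with autoregressive coefficient $\lambda$. For Lebesgue-almost every $\lambda$ with $\rho<|\lambda|<1$, some fixed neighborhood of $\lambda$ contains no fitted root w.h.p.*

*Proof.* The new coordinate is a perturbation of rank one. It multiplies $\det\mathcal C_N(R_w)$ by
$$\int\frac{R_w}{|1-\lambda\bar\omega|^2}=\frac{R_w^+(\lambda)+R_w^-(\bar\lambda)}{1-|\lambda|^2}.$$
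Here $R_w(\omega)=R_w^+(\omega)+R_w^-(\bar\omega)$, where $R_w^\pm$ are power series and $R_w^-(0)=0$.

By Theorem 2(a), it suffices to show that $R_{1/\lambda}^+(\lambda)+R_{1/\lambda}^-(\bar\lambda)$ vanishes only on a null set. Otherwise this real analytic function vanishes identically on the annulus. We may then treat $\lambda$ and $\bar\lambda$ as independent variables, which gives $R_w^-=0$ on an open set of $w$, and hence on $\Omega$.

At $w=0$ the function $R$ is real, so it must be constant. Then $\psi=\mathcal P(\Gamma^{-1})/R$ is constant as well. But $\int\omega^k\mathcal P(\Gamma^{-1})=\langle\mathbf b^k\rangle$, so the dynamics would be balanced. $\square$

## 5 Conclusions

Under (A1)–(A4), equation (6) determines the outer boundary, the outliers and the spectral radius of the least squares estimator for true dynamics of full rank. For balanced dynamics the boundary is given by (14) in terms of the whitened population correlations, and true roots beyond it are recovered consistently. For a Ginibre network, the fitted model always lies closer to instability than the true one.

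We have not described the roots inside the outer boundary or the fluctuations at the edge. The arguments also do not cover a growing order, unit roots or discrete innovations.

## Appendix A. Stable solutions

The following estimate holds both at finite $N$ and in the limit.

**Lemma 6.** *Let $w$ be bounded and let $G$ be arbitrary. Put $\psi=\mathcal P(G)$, $q=1+a\psi$ and $R=a/q$, and define $K$ by (7). Suppose that $q$ is zero-free, $\operatorname{spr}K\le1$ and $|\int1/q|\ge(1-\nu)/2$. Then $\|G\|_2\le C$, $\|\psi\|_{C^3}\le C$ and $|q|\ge c$.*

*Proof.* By (S2), $m$ is comparable to
$$m_0(\omega,\omega')=\langle S_0(\omega)GS_0(\omega')G^*\rangle .$$
This is a nonnegative trigonometric polynomial of degree less than $p$ in each variable, with mean $\|G\|_2^2$. The operator $K_0$ with kernel $m_0(\omega,\omega')|R(\omega')|^2$ has rank less than $2p$ and spectral radius at most $C$. Its trace is therefore bounded.

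By Cauchy–Schwarz, $|\psi(\omega)|^2\le C\,m(\omega,\omega)$. Hence
$$\int|1-1/q|^2=\int|R\psi|^2\le C\operatorname{Tr}K_0\le C. \tag{16}$$
Together with the lower bound on $|\int1/q|$, this shows that $|1/q|\ge c$ on a set of measure at least $c$. The set where $|a|<\varepsilon$ has measure $O(\varepsilon)$. So $|R|\ge c$ on a set $E$ of measure at least $c$.

Apply Jensen's inequality to $\int_EK_0^j1$, with all variables restricted to $E$, and let $j\to\infty$. This gives
$$\operatorname{spr}K_0\ge c\exp\Big(|E|^{-2}\iint_{E\times E}\log m_0\Big).$$
For trigonometric polynomials of bounded degree, the supremum and the Mahler measure are both comparable to the largest coefficient. Thus $\iint|\log(m_0/\|G\|_2^2)|\le C$ when $G\ne0$. It follows that $\|G\|_2\le C$.

Now (S1) bounds $\psi$ in $C^3$. A function $q$ with bounded Lipschitz constant that satisfies (16) is bounded away from zero. $\square$

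Every solution of (6) has $\int(1-1/q)=\int R\psi=\langle\mathcal C(R)G\rangle=\nu$. So the lemma applies to all stable solutions.

**Proof of Proposition 1.**

*Uniqueness and analyticity.* Two stable solutions at the same $w$ satisfy
$$\psi_1-\psi_2=\mathcal P\big(G_1\,\mathcal C(R_1R_2(\psi_1-\psi_2))\,G_2\big).$$
By Cauchy–Schwarz, the kernel of the linear operator on the right is bounded in modulus by the geometric mean of the kernels of $K_1$ and $K_2'$. Put $f_1=(1-K_1)^{-1}1$ and $f_2=(1-K_2')^{-1}1$. The operator is a strict contraction in the supremum norm weighted by $\sqrt{f_1f_2}$. Hence $\psi_1=\psi_2$.

For equal solutions this operator is the derivative of the fixed point map in (6). The analytic implicit function theorem therefore applies, and stability is an open condition.

*Existence at $w=0$.* Put $q_0=1$ and $q_{j+1}=1+\mathcal P(\mathcal C(1/q_j)^{-1})$. By monotonicity this sequence increases. Since $\int(q_{j+1}-1)/q_j=\nu$, we have $\int1/q_j\ge1-\nu$. By (S2), $\mathcal C(1/q_j)\ge c$.

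So the $q_j$ are bounded and equicontinuous, and they converge to a solution with $q\ge1$. It is stable because $Kq=q-1$.

*The closed unit disc.* Consider a stable solution with $|w|<1$. We have $1/R=1/a+\psi$ and $\operatorname{Re}(1/a)\ge1/2$. The identity $\operatorname{Re}G=G\,\mathcal C(\operatorname{Re}R)\,G^*$ gives
$$\operatorname{Re}\psi=K\big(\operatorname{Re}\psi+\operatorname{Re}(1/a)\big).$$
By stability, $\operatorname{Re}\psi\ge0$. With $f=\operatorname{Re}\psi+\frac12$, Lemma 6 and (S2) give
$$Kf\le f-\tfrac12,\qquad \tfrac12\le f\le C,\qquad \operatorname{Re}\mathcal C(R)\ge\tfrac12\mathcal C(|R|^2)\ge c .$$
These bounds and those of Lemma 6 are uniform in $w$. By the Arzelà–Ascoli theorem, every limit of such points $w$ also carries a stable solution. Openness and connectedness give the open unit disc, and then its closure. $\square$

## Appendix B. A polynomial bound for the resolvent

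We prove (11). Let $\mathcal E$ be the event that $\det M$ has no zero in $D$. We work throughout on the w.h.p. events from Sections 2.3 and 3.2.

**Resetting the last observations.** Put $l=5p+2$ and $T_0=T+1-l$. Let $M^0$ be the matrix $M$ computed after setting $x_t=0$ for $t>T_0$. Then $M-M^0$ has bounded rank and bounded norm. Applying (9) to the sample of size $T_0$ gives $M^0(0)\ge c$ w.h.p. Define
$$f=\det M^0/\det M,\qquad J=\big((M^0)^{-1}\big)_{p-1,0},$$
where the subscript selects an $N\times N$ block. On $\mathcal E$, both $f$ and $fJ$ are analytic in $D$.

Fix $w\in D$ and condition on the innovations up to time $T_0$. Then $Q=\det M=\pm\det L$ is a polynomial in the real coordinates $\zeta$ of the last $l$ innovations. These enter only boundedly many rows and columns of $L$, so $Q$ has bounded degree.

For any polynomial $P$ of bounded degree,
$$\mathbb P\big(|P|<s\,|\partial_iP|\big)\le Cs .$$
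Indeed, as a function of $\zeta_i$, the ratio $\partial_iP/P$ is a sum of boundedly many terms $1/(\zeta_i-z)$, and $\zeta_i$ has a bounded density. Apply this to the at most $N^C$ derivatives of $Q$, and use Taylor's formula. For $s\in(0,1)$, outside an event of probability $s$, we get
$$|Q(\zeta+\eta)|\le(N/s)^C\,|Q(\zeta)|\quad\text{for all complex }\eta\text{ with }\|\eta\|\le N. \tag{17}$$

By (1), such a shift can give the last $l$ observations any prescribed bounded values. In the complex case we set their imaginary parts to zero. Since $\eta$ is complex, the remaining real coordinates may take complex values, and $x_t^*$ is then replaced by $x_t^{\mathsf T}$.

Let $\|u\|,\|v\|\le1$ and $t_1=T_0+p+1$. Place the vectors
$$v,\quad u,\quad iv,\quad -iu\qquad\text{at the times}\qquad t_1,\quad t_1+p,\quad t_1+2p+1,\quad t_1+3p+1,$$
and zero at all other times after $T_0$.

Only the lags $-(p-1),\dots,p$ occur in $M$, and lag $p$ occurs only in block $(0,p-1)$. The new contributions at lag zero cancel, while those at lag $p$ add up to $2uv^{\mathsf T}$. The determinant therefore becomes
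$$\det M^0\cdot\Big(1-\frac{2w}T\,v^{\mathsf T}Ju\Big).$$
By (17), the function $F=|f|+\|fJ\|$ is at most $(N/s)^C$ outside an event of probability $s$. Hence the expectation of $\log^+F(w)$, restricted to our w.h.p. events, is at most $C\log N$.

Average over $\partial(4D_0)$ and use Markov's inequality. On $\mathcal E$ the function $\log F$ is subharmonic. So with probability at least $\delta/2$, the event $\mathcal E$ holds and
$$|f|+\|fJ\|\le N^C\quad\text{on }3D_0. \tag{18}$$

**From one block to the whole inverse.** For $p=1$ we have $J=(M^0)^{-1}$, and we put $g=1$.

For $p>1$, delete the first block row and the last block column of $M^0$. Let $\mathbf x_t'=(x_t,\dots,x_{t-p+2})$ be formed from the truncated data, and let $Y'$ have the columns $\mathbf x_t'/\sqrt T$. The remaining matrix is
$$M'=-w\,Y'(1-w^{-1}\mathsf S)Y'^*+T^{-1}\mathbf x_0'\mathbf x_1'^*,$$
where $\mathsf S$ is the nilpotent shift. The matrix $Y'Y'^*$ is a principal submatrix of $M^0(0)$, so it is at least $c$. Taking real parts shows that the first term has an inverse of norm at most $C/(|w|-1)$ for $|w|>1$.

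Let $g$ be $\det M'$ divided by the determinant of this first term. The second term has rank one. So $g$ is analytic on $|w|>1$, it is bounded away from the unit circle, and $g(\infty)=1$. Moreover $\|(M')^{-1}\|\le C/|g|$ on $D$.

The block inversion formula and the bounded rank of $M-M^0$ now give
$$\|(M^0)^{-1}\|\le C|g|^{-2}(1+\|J\|),\qquad \|M^{-1}\|\le C|f|\big(1+\|(M^0)^{-1}\|\big)^C .$$
With (18) we obtain, on $3D_0$,
$$\log\|M^{-1}\|\le C\big(\log N+\log^+|1/f|+\log^+|1/g|\big). \tag{19}$$

**Removing the zeros of $f$ and $g$.** Choose a connected open set, relatively compact in $\Omega\setminus\{d=0\}$, that contains $0$ and $\frac12D_0$. By (9), $f$ is analytic and bounded there. Also $|f(0)|\ge c$, because $M^0(0)\ge c$. Montel's theorem gives $\sup_{\frac12D_0}|f|\ge c$. In the same way, $g(\infty)=1$ gives $\sup_{\frac12D_0}|g|\ge c$.

By the Poisson–Jensen inequality and the upper bounds on $f$ and $g$, the means of $\log^+|1/f|$ and $\log^+|1/g|$ over $\partial(3D_0)$ are at most $C\log N$. By (19), the same holds for $\log^+\|M^{-1}\|$. On $\mathcal E$ this function is subharmonic in $D$, so it is at most $C\log N$ on $2D_0$. This proves (11). $\square$

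## References

[1] Wiener N and Masani P 1957 *Acta Math.* **98** 111; Granger C W J 1969 *Econometrica* **37** 424.

[2] Jarosz A 2010 arXiv:1010.2981.

[3] Nowak M A and Tarnowski W 2017 *J. Stat. Mech.* 063405, arXiv:1612.06552.

[4] Bose A and Hachem W 2020 *J. Multivariate Anal.* **178** 104623.

[5] Yao J and Yuan W, *On eigenvalue distributions of large auto-covariance matrices*, arXiv:2011.09165.

[6] Bose A and Hachem W, *Spectral measure of empirical autocovariance matrices of high dimensional Gaussian stationary processes*, arXiv:2110.08523.

[7] Bouchaud J-P, Laloux L, Miceli M A and Potters M 2007 *Eur. Phys. J. B* **55** 201.

[8] Bykhovskaya A and Gorin V 2022 *Ann. Statist.* **50** 1593.

[9] Kendall M G 1954 *Biometrika* **41** 403.

[10] Onatski A and Uhlig H 2012 *Econometric Theory* **28** 485.

[11] Alt J, Erdős L, Krüger T and Nemish Y 2019 *Ann. Inst. H. Poincaré Probab. Statist.* **55** 661.

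[12] Collins B, Kitagawa Y, Miyagawa A, Yuan W and Zhong P, *Brown measures and spectral convergence for arbitrary GUE polynomials*, arXiv:2611.12785.

[13] Bandeira A S, Cipolloni G, Schröder D and van Handel R, *Matrix concentration inequalities and free probability II*, arXiv:2406.11453.

[14] Brailovskaya T and van Handel R, *Universality and sharp matrix concentration inequalities*, arXiv:2201.05142 (the theorem titled "Spectrum universality: unbounded case").

[15] Lehner F 1999 *Amer. J. Math.* **121** 453; 2001 *J. Funct. Anal.* **183** 451.

[16] Alt J, Erdős L and Krüger T 2020 *Doc. Math.* **25** 1421.

[17] Kane D 2017 *Ann. Probab.* **45** 1612.

[18] Haagerup U and Thorbjørnsen S 2005 *Ann. of Math.* **162** 711; Schultz H 2005 *Probab. Theory Relat. Fields* **131** 261; Collins B and Male C 2014 *Ann. Sci. Éc. Norm. Supér.* **47** 147.

[19] Haagerup U 1979 *Invent. Math.* **50** 279; Bożejko M 1991 *J. Approx. Theory* **67** 144.

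[20] Böttcher A and Silbermann B 1999 *Introduction to Large Truncated Toeplitz Matrices* (Springer), Chapter 2.

[21] Życzkowski K and Sommers H-J 2000 *J. Phys. A* **33** 2045.
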